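\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\newcommand{\Lg}{\mathsf L}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\be}{\mathbf e}
\newcommand{\ba}{\mathbf a}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\GOE}{GOE}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The GEPP permutation of the GOE converges to the Lebesgue permuton}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian elimination with partial pivoting (GEPP) attaches a permutation $\pi(A)$ to a matrix through the factorization $PA=LU$. For iid continuous entries this permutation is exactly uniform, because the rows are exchangeable. The rows of a symmetric random matrix are not. Gunawan, Peca-Medlin and Zhong showed that $\pi(A)$ is not uniform for $A\sim\GOE(n)$, $n\ge2$, and conjectured that for Wigner and iid matrices it nevertheless converges to the Lebesgue permuton. We prove their conjecture for the GOE, in exact arithmetic. We also show that, with probability tending to one, all but $o(n)$ of the suitably normalized GOE pivots equal $(1+o(1))\sqrt{2\log n}$. The other ensembles in the conjecture are not treated.
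\end{abstract}

\section{Introduction}

Gaussian elimination with partial pivoting (GEPP) is the standard direct method for dense linear systems. At step $k$ it selects the unused row whose entry in the active column has the largest modulus. The result is a factorization $P_\pi A=LU$, where $r_k=\pi^{-1}(k)$ is the original label of the $k$th pivot row. We work in exact arithmetic. The global shape of $\pi=\pi(A)$ is recorded by the measure
\[
\mu_\pi=\frac1n\sum_{j=1}^n\delta_{(j/n,\pi(j)/n)}.
\]

Peca-Medlin \cite{P24} showed that $\pi$ is uniform for matrices with iid continuous entries and for Haar orthogonal matrices. For the GOE, Gunawan, Peca-Medlin and Zhong \cite{GPZ} showed that $\P(r_1=1)$ has order $n^{-1/2}(\log n)^{-1/4}$, so exact uniformity fails. On numerical evidence they conjectured that $\mu_\pi$ still converges to Lebesgue measure for Wigner and iid matrices \cite[Conjecture 1]{GPZ}.

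In a symmetric matrix, once column $i$ has been eliminated, row $i$ has helped to determine all the later comparisons in which it competes. Each pivot is an extreme value among order $n$ candidates, so a relative change of order $1/\log n$ in the variance of these rows would alter their selection rate by a constant factor. The rigorous average-case analyses of GEPP by Sankar \cite{Sankar}, Huang and Tikhomirov \cite{HT}, and Urschel \cite{U} concern the growth factor and assume independent entries. We borrow two devices from them: union bounds over pivot sets, and the polytope that contains the unused rows.

\subsection{Main results.}

Let $A\sim\GOE(n)$.
\begin{itemize}
\item \emph{The permuton limit.} The measure $\mu_{\pi(A)}$ converges weakly, in probability, to Lebesgue measure on $[0,1]^2$. More generally, any deterministic set of rows is used up at an asymptotically constant rate (Theorem~\ref{t:main}(i)). This proves the GOE case of the conjecture.
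\item \emph{The size of the pivots.} With the normalization \eqref{eq:pivot}, and with probability tending to one, all but $o(n)$ pivots equal $(1+o(1))\sqrt{2\log n}$ (Theorem~\ref{t:main}(ii)). This is the size suggested by the heuristic model of Trefethen and Schreiber \cite{TS}, which treats the candidates as independent normal variables.
\end{itemize}

\subsection{Outline.}

Section~\ref{s:main} states the theorem and reduces it to two propositions. Section~\ref{s:start} treats the first $n/\log^{100}n$ steps. The later steps are grouped into windows. A window of length $m$ has about $n^m$ possible pivot sequences, and Section~\ref{s:model} gives a Gaussian model for each of them. In Section~\ref{s:decor} we show that having large pivots already costs probability about $n^{-m}$ in this model. Any further event of cost $n^{-cm}$ is therefore excluded, and we use this to show that the directions in which rows are compared decorrelate. Section~\ref{s:trial} uses the random order of the columns to turn decorrelation into equal selection rates. Section~\ref{s:disc} lists what remains open.

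\section{The Lebesgue permuton from GEPP}\label{s:main}

Throughout, $A$ is symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. Its rows are $a_i$, and $S_k=\{r_1,\dots,r_k\}$. We regard $\R^k$ as the span of $e_1,\dots,e_k$. For an integer interval $J=[k,T]$ put
\[
N_J=\{v\in\R^T:\ip{a_{r_j}}v=0\text{ for }j<k\},
\]
and let $\Pi_J$ be the orthogonal projection onto $N_J$. Almost surely $\dim N_J=|J|$. Let $\tilde v_k\in N_{\{k\}}$ have $k$th coordinate $1$, and let $v_k=\tilde v_k/\|\tilde v_k\|$. The active column at step $k$ is $A\tilde v_k$. Hence $r_k$ maximizes $|\ip{a_i}{v_k}|$, and the \emph{normalized pivot} is
\begin{equation}\label{eq:pivot}
p_k=|U_{kk}|/\|\tilde v_k\|=|\ip{a_{r_k}}{v_k}|=\|Av_k\|_\infty .
\end{equation}

\begin{theorem}\label{t:main}
Let $A\sim\GOE(n)$ and $n\to\infty$.

(i) For any deterministic sets $I_n\subset[n]$,
\[
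\frac1n\max_{k\le n}\Big||S_k\cap I_n|-\frac{k|I_n|}n\Big|\to0\quad\text{in probability}.
\]
In particular, $\mu_{\pi(A)}$ converges weakly, in probability, to Lebesgue measure on $[0,1]^2$.

(ii) For each $\theta>0$, the proportion of $k\le n$ with $|p_k/\sqrt{2\log n}-1|>\theta$ tends to $0$ in probability.
\end{theorem}

We use the notation
\[
\Lg=\log n,\quad\omega=\log\log n,\quad t=\sqrt{2\Lg},\quad\varepsilon=\Lg^{-1/2},\quad n_0=\lfloor n/\Lg^{100}\rfloor .
\]
A parameter $\delta$ is \emph{moderate} if $\omega^{-a}\le\delta\le1/\omega$ for some constant $a$. Then every fixed power of $\delta$ dominates $\sqrt\varepsilon$, and $n^\delta$ dominates every power of $\Lg$. An event holds \emph{whp} if its probability is at least $1-n^{-1+o(1)}$. We write $\Gr(M)=M^\top M$, and $\|M\|$, $\|M\|_F$ for the operator and Frobenius norms.

We use nets, Azuma's inequality, the Hanson--Wright inequality and Gaussian isoperimetry in their usual forms, together with the following facts \cite{LT,M,V}. Here $g$ is a standard Gaussian vector.
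\begin{itemize}
\item A $1$-Lipschitz function of $g$ deviates from its mean by $x$ with probability at most $2e^{-cx^2}$. On $S^{d-1}$, or on a product of groups $SO(d_i)$ with $d_i\ge d$ and the Frobenius metric, the bound is $2e^{-cdx^2}$.
\item (Sudakov.) A finite set $T$ can be covered by $\exp(C(\E\max_{v\in T}\ip gv)^2/r^2)$ balls of radius $r$. (Sudakov--Fernique.) If all distances in $T$ are at least $\sqrt2\sigma$, then $\E\max_{v\in T}\ip gv$ is at least $\sigma$ times the expected maximum of $|T|$ independent standard normals.
\item (Anderson.) The Gaussian measure of a symmetric convex set does not increase under translation.
\end{itemize}
We also use the identity, for $x\sim N(b,\Delta)$ and $Q\succeq0$,
\begin{equation}\label{eq:lap}
\E e^{-x^\top Qx/2}=\det(I+Q\Delta)^{-1/2}\exp\big(-\tfrac12b^\top Q(I+\Delta Q)^{-1}b\big).
\end{equation}

A \emph{window} is an interval $W=(k_0,k_1]$ with $k_0\ge n_0$ whose length $m$ is the power of two in $(\varepsilon k_0/2,\varepsilon k_0]$. Put $F_k=|[n]\setminus(S_k\cup[k])|$. Given a constant $c_0>0$, call $W$ \emph{regular} if
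\[
|S_{k_0}\setminus[k_0]|\ge c_0k_0\qquad\text{and}\qquad F_{k_0}\ge c_0n .
\]
All statements about a window are made on the event that it is regular, and they are uniform in $k_0$. Constants $c,C$ may depend on $c_0$.

\begin{proposition}\label{p:start}
With probability tending to one, $|S_{n_0}\cap[n_0]|\le n_0/\Lg$.
\end{proposition}

\begin{proposition}\label{p:window}
Fix $c_0,\theta>0$ and a deterministic set $I\subset[n]$. Whp,
\[
\Big|\#\{k\in W:r_k\in I\}-m\frac{|I\setminus S_{k_0}|}{n-k_0}\Big|\le\theta m,
\]
and $|p_k/t-1|\le\theta$ for all but $\theta m$ times $k\in W$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Fix $c_1\in(0,1)$, and take $c_0=c_1^2/2$ and $\theta\le c_1^2/4$. Cover $(n_0,(1-c_1)n]$ by consecutive windows; there are $O(\omega/\varepsilon)$ of them. The indices above $k_0$ are exchangeable, so whp $|W\setminus S_{k_0}|=mF_{k_0}/(n-k_0)+o(m)$. Together with Proposition~\ref{p:window} for $I=(k_1,n]$, this gives for a regular window
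\[
\Big|F_{k_1}-F_{k_0}\Big(1-\frac{2m}{n-k_0}\Big)\Big|\le(\theta+o(1))m .
\]
By Proposition~\ref{p:start}, $F_{n_0}=n-2n_0+o(n_0)$. We obtain by induction that $|F_k-(n-k)^2/n|\le2\theta k$ at every endpoint. Indeed, since $|S_k\setminus[k]|=n-k-F_k$, this bound makes the next window regular.

Now apply Proposition~\ref{p:window} to $I_n$. The ratio $|I_n\setminus S_k|/(n-k)$ changes by at most $\theta m/(n-k_1)$ across each window, hence by at most $2\theta/c_1$ in total. Letting $\theta\to0$ and then $c_1\to0$ gives (i) and (ii). The choice $I_n=[\lfloor xn\rfloor]$ gives $\mu_\pi([0,x]\times[0,y])\to xy$.
\end{proof}

We record some estimates that hold for all pivot sets at once. Call a row set $R$ \emph{thin} if $|R|\le(1-c_0/2)k_0$ and $|R\setminus[k_1]|\le m$.

\begin{lemma}\label{l:basic}
Whp the following hold.

(i) $\|A\|\le3\sqrt n$. Also $\|A_{R,[k_1]}\|^2\le Ck_0$ whenever $|R\setminus[k_1]|\le2m$, and $\|A_{R,[k_1]}\|^2\le C\omega k_0$ whenever $|R|\le k_1$.

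(ii) $\|w^\top A_{R,[k_0]}\|\ge c\sqrt{k_0}\|w\|$ for all thin $R$ and all $w$.

(iii) The polytope $\{x:|\ip x{v_k}|\le p_k\text{ for }k\le k_1\}$ has Gaussian measure at least $c$. In particular $p_k\ge c$ for $k\le k_1$.
\end{lemma}

\begin{proof}
Part (i) follows from concentration and a union bound, since $\log\binom n{2m}=o(k_0)$ and there are $e^{O(\omega k_0)}$ sets of size at most $k_1$.

For (ii), a fixed unit $w$ gives a Gaussian vector $w^\top A_{R,[k_0]}$ with covariance at least $I$. Its norm is below $2x\sqrt{k_0}$ with probability at most $(Cx)^{k_0}$. By (i), a net of size $(C/x)^{|R|}$ suffices, and there are $e^{O(k_0)}$ thin sets. Take $x$ a small constant.

For (iii), fix a candidate $S$ for $S_{k_1}$. The polytope is determined by running GEPP on $A_{S,[k_1]}$. At least $c_0n/2$ rows lie outside $S\cup[k_1]$. Restricted to $[k_1]$, they are iid, are independent of the polytope, and must lie in it. So (iii) fails with probability at most $2^nc^{c_0n/2}$.
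\end{proof}

\section{The first pivots}\label{s:start}

At the start, almost all rows are still independent Gaussian vectors, and we can follow the elimination step by step.

\begin{proof}[Proof of Proposition~\ref{p:start}]
Keep only the first $n_0$ columns. Call row $i$ \emph{inner} if $i\le n_0$ and \emph{outer} otherwise. We may discard the event that some inner entry exceeds $\Lg$ in modulus. Let $\mathcal F_k$ be generated by all inner rows and the first $k$ pivot rows. Let $b_k$ be the outer row maximizing $|\ip{a_i}{v_k}|$, and define $t_1\sim t$ by $\P(|N(0,1)|>t_1)=\Lg^2/n$.

An inner row $i$ is \emph{flagged} at time $k$ if $|\ip{a_i}{v_k}|\ge t_1-2/\Lg$. Let $I$ be a set of at most $q=\lfloor\Lg\rfloor+1$ inner rows. An inner row $l\notin I$ \emph{freezes} for $I$ at the first time $k>\Lg^{50}$ with
\[
\Big|\sum_{j\notin I}A_{lj}v_k(j)\Big|\ge t_1-1/\Lg .
\]
Let $\mathcal D_j$ consist of $v_j$, the coordinate vectors, and all vectors $\sum_lA_{il}e_l$, where $i\in I$ and $l$ runs over the rows that freeze for $I$ during some time interval ending before $j$. This is an $\mathcal F_{j-1}$-measurable list of at most $n^{2\Lg}$ vectors.

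At each time $k$ we make the following checks, in order, always with $T\le n_0$:
\begin{itemize}
\item[(a)] $\|\Pi_{[k,T]}u\|^2\le C_1\Lg^{10}\|u\|^2/(T-j+1)$ for $j\le k\le T\le k+\Lg^{10}$ and $u\in\mathcal D_j$;
\item[(b)] $|\ip{v_j}{v_k}|\le1-c_1$ for $j<k$;
\item[(c)] $|\ip{b_k}{v_k}|\ge t_1$;
\item[(d)] fewer than $q$ rows are flagged during $(k-\Lg^{60},k]$, and none if $k\le\Lg^{50}$;
\item[(e)] $\|\Pi_{[k,T]}a_{r_k}\|^2\le C_3\Lg$ for $T\le k+C_2\Lg$.
\end{itemize}
The constants are chosen in the order $C_1,C_2,C_3,c_1$. By (c), inner pivots are flagged, so (d) implies the proposition. We bound the probability that a given check is the first to fail.

\emph{The law of $b_k$, and (c).} Given $\mathcal F_{k-1}$, the unused outer rows are independent Gaussians conditioned on $|\ip g{v_j}|\le p_j$ for $j<k$. These constraints fail with probability at most $\Lg^{-98}$.

Condition an unconstrained $g$ on $\ip g{v_k}=y$, where $|y|\le(1+c_1/2)t$. If $k-j\ge\Lg^{15}$, then $|\ip{v_j}{v_k}|\le C\Lg^{-5/2}$ by (a), and constraint $j$ fails with probability at most $C\Lg^2/n$. By (b), each other constraint fails with probability at most $n^{-c}$. The total is below $\Lg^{-90}$.

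Hence (c) fails with probability at most $e^{-\Lg^2/4}$. Moreover, with probability $1-n^{-c}$ the value $y=\ip{b_k}{v_k}$ satisfies $t_1\le|y|\le(1+c_1/2)t$. Given such a value, the component of $b_k$ orthogonal to $v_k$ is within $\Lg^{-90}$ of a standard Gaussian in total variation. Check (e) for outer rows follows from the $\chi^2$ tail and a union bound.

\emph{Checks (a) and (b).} At step $i$, let $\hat u$ be the unit vector along $\Pi_{[i,T]}u$. This step multiplies $\|\Pi_{[i,T]}u\|^2$ by $1-\ip{a_{r_i}}{\hat u}^2/\|\Pi_{[i,T]}a_{r_i}\|^2$. For $j\le i<T-\Lg^{10}$ put
\[
\zeta_i=\min(\ip{b_i}{\hat u}^2,\Lg^2)\,\mathbf 1\{\|\Pi_{[i,T]}b_i\|^2\le(1+\Lg^{-2})(T-i+1)\}.
\]
Then $\E[\zeta_i\mid\mathcal F_{i-1}]\ge1-\Lg^{-2}$. By Azuma's inequality, $\sum_i\zeta_i/(T-i+1)\ge\log((T-j+1)/\Lg^{10})-C$ except with probability $e^{-c\Lg^6}$. By (d), the steps with inner pivots contribute at most $1$ to this sum. A union bound gives (a).

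If $k-j\le C_2\Lg$, then (b) follows from (c) and (e), since $\Pi_{[j,k]}a_{r_j}$ is orthogonal to $v_k$ and has inner product $\pm p_j$ with $v_j$. Otherwise take $u=v_j$ and $T=k$. At each step, with conditional probability at least $1/4$, we have $|\ip{b_i}{\hat u}|\ge1/2$ and $\|\Pi_{[i,k]}b_i\|^2\le C(k-j)$. With probability $1-n^{-5}$ this happens at least $(k-j)/8$ times. At most $(k-j)/16$ steps have inner pivots, so (b) follows.

\emph{Checks (d) and (e) for inner rows.} Until the first flag, the elimination agrees with the one run on the outer rows alone. For that elimination $\ip{a_i}{v_k}$ is conditionally Gaussian, with variance $1$ if $i>k$ and at most $2$ otherwise. So a flag occurs by time $\Lg^{50}$ with probability $o(1)$.

Let $k>\Lg^{50}$ and $T\le k+C_2\Lg$. By (a), $\|\Pi_{[k,T]}e_l\|\le C\Lg^{-20}$ for every $l$. Hence a row is flagged when it freezes, and an inner pivot outside $I$ has frozen by the time it is chosen. For $i\in I$, let $a_i'$ be the part of $a_i$ supported on $I$ and on the rows frozen before $k$. We claim that
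\begin{equation}\label{eq:known}
\|\Pi_{[k,T]}a_i'\|\le1/\Lg .
\end{equation}
The set $I$ and the last $\Lg^{60}$ steps account for $O(\Lg)$ coordinates, which are negligible. For $x\ge\Lg^{60}$, the rows frozen between $x$ and $2x$ steps ago give a vector of squared norm at most $Cx\Lg^{-57}$, by (d). By (a), its projection has squared norm at most $C\Lg^{-47}$. Summing over dyadic $x$ proves \eqref{eq:known}.

Fix $I=\{i_1,\dots,i_q\}$ and proposed flag times $j_1\le\dots\le j_q$. Run a modified elimination whose competitors are the outer rows, the frozen rows, and row $i_a$ from time $j_a$ on. It agrees with the true elimination if these flags occur and the earlier checks pass. Before time $j_a$ it never reads the entries of $a_{i_a}-a_{i_a}'$, so these entries are conditionally iid Gaussian. By \eqref{eq:known}, the $q$ flags occur with probability at most $(C\Lg^2/n)^q$. Thus (d) first fails at time $k$ with probability at most $(n_0\Lg^{60}\cdot C\Lg^2/n)^q\le n^{-5}$. The same argument with $I=\{i\}$ and the $\chi^2$ tail gives (e).
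\end{proof}

\section{A Gaussian model for a window}\label{s:model}

A \emph{scenario} is a candidate $S$ for $S_{k_0}$ that makes $W$ regular, together with an ordered list $(r_k)_{k\in W}$ of further rows. There are at most $\binom n{k_0}n^m\le n^{(1+\sqrt\varepsilon)m}$ scenarios. We fix one and define the spaces $N_J$ from it, without conditioning on GEPP following it.

Let $\mathcal N=\ker A_{S\cap[k_1],[k_1]}$ and $d=\dim\mathcal N\ge c_0k_0$. Restricted to $[k_1]$, the rows in $S\setminus[k_1]$ are iid Gaussian and independent of all other rows. Given those other rows, $N_W$ is therefore a uniform $m$-dimensional subspace of $\mathcal N$. Using extra randomness, write it as the range of a standard Gaussian map $\Xi:\R^m\to\mathcal N$. Explicitly, $\Xi$ is a Haar orthonormal basis of $N_W$ times the square root of an independent Wishart matrix.

We identify $z\in\R^m$ with $\Xi z/\sqrt d\in N_W$. This gives $N_W$ an \emph{auxiliary} inner product $z\cdot z'$, whose norm $|z|$ is whp within a factor $1+O(\sqrt\varepsilon)$ of the Euclidean norm. In this section and the next, projections within $N_W$ refer to the auxiliary inner product.

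For $h\in\mathcal N$ put $X(h)=\Xi^\top h$. For $k\in W$, let $\be_k$ and $\ba_k$ be the projections of $e_k$ and $a_{r_k}/\sqrt d$ onto $\mathcal N$, and put $V_k=X(\be_k)$ and $Y_k=X(\ba_k)$. Row $r_k$ takes the value $Y_k\cdot z$ on $z$, and
\[
N_J=\{z:V_j\cdot z=0\text{ for }j>\max J,\ \ Y_j\cdot z=0\text{ for }j<\min J\}.
\]
Let $X$ be the $2m\times m$ matrix with rows $V_k,Y_k$. Its columns are conditionally iid $N(0,\Sigma)$, where $\Sigma$ is the Gram matrix of the vectors $\be_k,\ba_k$. Call this law $\P_\Sigma$. Lemma~\ref{l:basic}(i),(ii), applied to the thin set $(S\cap[k_1])\cup\{r_k:k\in W\}$, give $cI\preceq\Sigma\preceq CI$.

\subsection{Typical covariances}

\begin{lemma}\label{l:gram}
Fix a thin set $R$ and $k\in[k_0,k_1]$, and let $\Pi$ project onto $\ker A_{R,[k]}$. Let $\Lg^2\le\ell\le m$. Fix at most $\ell$ rows $i\notin R$ and at most $\ell$ indices $j\le k$. With probability $1-e^{-c\ell}$, the Gram matrix of the vectors $\Pi a_i/\sqrt{k-|R|}$ and $\Pi e_j$ is within $C\sqrt{\ell/k_0}$, in operator norm, of a diagonal matrix whose entries for the rows equal $1$.
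\end{lemma}

\begin{proof}
Consider the event on which the bounds of Lemma~\ref{l:basic}(i),(ii) hold for these rows. It has probability $1-e^{-ck_0}$. For $A,A'$ in it,
\[
\|\Pi-\Pi'\|_F=\sqrt2\|(I-\Pi')\Pi\|_F\le C\|A-A'\|_F/\sqrt{k_0}.
\]
So the Gram matrix is $C/\sqrt{k_0}$-Lipschitz there, in the Frobenius norm. Lipschitz extension, concentration and a net place it within $C\sqrt{\ell/k_0}$ of its conditional mean.

This mean is diagonal. Conjugating $A$ by a diagonal sign matrix reverses any entry that involves two different indices, and $A\mapsto-A$ reverses $\ip{a_i}{\Pi e_i}$.

If $i>k$, then $\|\Pi a_i\|^2$ is a $\chi^2_{k-|R|}$ variable. If $i\le k$, the subspace of the kernel on which the $i$th coordinate vanishes is independent of $a_i$. Hence $\|\Pi a_i\|^2$ is a $\chi^2_{k-|R|-1}$ variable plus $\ip{a_i}{\Pi e_i}^2/\|\Pi e_i\|^2$. The numerator is $O(\ell)$ by the off-diagonal bound. The denominator is at least $c$, by the proof of Lemma~\ref{l:basic}(ii) with column $i$ deleted.
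\end{proof}

Let $\ell_*$ be a power of two comparable to $n^{1/100}$. The dyadic subintervals of $W$ of length $\ell_*$ are \emph{blocks}. Let $P_J$ project orthogonally to the $\be_j$ with $j>\max J$ and the $\ba_j$ with $j<\min J$. Let $P_J'$ project orthogonally to all the $\be_j$ and to the $\ba_j$ with $j<\min J$. Let $H_J$ be the matrix with columns $P_J\be_j,P_J\ba_j$ for $j\in J$.

Call $\Sigma$ \emph{typical} if $cI\preceq\Sigma\preceq CI$ and, for each dyadic $J$ with $|J|\ge\ell_*$, the following hold up to an error $C\sqrt{|J|/k_0}$ in operator norm:
\begin{itemize}
\item $\Gr(H_J)$ is diagonal;
\item the Gram matrix of $(P_J'\ba_j)_{j\in J}$ is a scalar matrix, with scalar $1+O(\varepsilon)$.
\end{itemize}
Both $P_J$ and $P'_J$ project onto kernels of the kind in Lemma~\ref{l:gram}. So for a fixed scenario, $\Sigma$ is typical with probability $1-o(1)$. Isoperimetry extends this to all scenarios, in the following sense.

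\begin{lemma}\label{l:transfer}
Let $\eta$ be moderate. Suppose a set $\mathcal A$ of matrices satisfies $\P_\Sigma(X\in\mathcal A)\le n^{-xm}$ for every typical $\Sigma$. Fix a family of at most $n^{(x-\eta)m}$ scenarios. Then whp it does not happen that the true scenario is in the family and $X\in\mathcal A$. In particular, if $x\ge1+2\eta$, then whp $X\notin\mathcal A$ for the true scenario.
\end{lemma}

\begin{proof}
Work on the event of Lemma~\ref{l:basic}. Whp, every scenario has $X=X_1+X_2$ with $\|X_1\|\le C\sqrt m$ and $\|X_2\|_F^2\le C\omega k_0$. Indeed, this property ignores the order of the list, so concentration need only be combined with a union bound over $e^{O(\omega k_0)}$ pairs of sets.

Fix a scenario. By isoperimetry and the Lipschitz bound in Lemma~\ref{l:gram}, except with probability $n^{-2m}$ there is a typical $\Sigma'$, chosen as a function of $\Sigma$, with $\|\Sigma-\Sigma'\|_F^2\le Cm\Lg/k_0\le C\varepsilon\Lg$. Putting $Z=\Sigma'^{-1}-\Sigma^{-1}$, we have
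\[
\log\frac{d\P_\Sigma}{d\P_{\Sigma'}}=\tfrac12\tr Z(XX^\top-m\Sigma)+O(m\|Z\|_F^2).
\]
Split $Z$ according to whether its eigenvalues exceed $\sqrt\varepsilon$ in modulus. The large part has bounded norm and nuclear norm $O(\sqrt\varepsilon\Lg)$. By the decomposition of $X$, it contributes $O(\sqrt\varepsilon m\Lg+\omega k_0)=O(\sqrt\varepsilon m\Lg)$. By Hanson--Wright, the small part contributes $O(\sqrt\varepsilon m\Lg)$ except with probability $n^{-2m}$. Off these exceptional events the density is at most $n^{C\sqrt\varepsilon m}$. Now sum over scenarios.
\end{proof}

\subsection{Noise and drift}

From now on $X$ has law $\P_\Sigma$ with $\Sigma$ typical. The space $N_J$ depends on the earlier $Y_j$ and on the later $V_j$. We handle this dependence with a forward and a backward martingale, in the spirit of two-sided stochastic integration \cite{PP}. Let $\mathcal H$ be the span of all the $\be_j$ and $\ba_j$.

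\begin{lemma}\label{l:two}
For each $\alpha$ in a finite set, let $\mathcal W_\alpha=\operatorname{span}(\be_j:j\ge j_\alpha;\ \ba_j:j<k_\alpha)$. Let $h_\alpha\in\mathcal H\ominus\mathcal W_\alpha$ be deterministic, and let $h$ be the matrix with these columns. Let $w_\alpha\in\R^m$ be a function of $X|_{\mathcal W_\alpha}$, with $\sum|w_\alpha|^2\le w^2$. Then
\[
\P_\Sigma\Big(\sum_\alpha X(h_\alpha)\cdot w_\alpha\ge C\|h\|wx\Big)\le2e^{-x^2}.
\]
\end{lemma}

\begin{proof}
Write $h_\alpha=h_\alpha'+h_\alpha''$ in $\mathcal H$, with $h'_\alpha$ orthogonal to all the $\be_j$ and $h''_\alpha$ orthogonal to all the $\ba_j$. The splitting is given by a fixed pair of projections, which are bounded because $cI\preceq\Sigma\preceq CI$.

The vector $h_\alpha'$ is also orthogonal to the $\ba_j$ with $j<k_\alpha$. Reveal $V$, and then the $Y_j$ in increasing order. Then $X(h_\alpha')$ involves only innovations that arrive after $w_\alpha$ is known. So $\sum X(h_\alpha')\cdot w_\alpha$ is a martingale with conditionally Gaussian increments and total variance at most $\|h'\|^2w^2$. The same holds for $h''$ if we reveal $Y$, and then the $V_j$ in decreasing order.
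\end{proof}

For $k$ in a block $B$, put $c_k=P_B\ba_k$ and $f_k=P_B'\ba_k$. Write the matrix $f_B=(f_k)_{k\in B}$ as $\xi_BR_B$ by Gram--Schmidt. Define
\[
\bar Y_k=X\big((\ba_BR_B^{-1})_k\big),\qquad g_k=X(\xi_k),\qquad\mu_k=\bar Y_k-g_k .
\]
Thus $\bar Y_k$ is $(1+O(\varepsilon))Y_k$ plus a combination of earlier $Y_j$, and it defines the same spaces $N_J$. The \emph{noise} $g_k$ is standard Gaussian and is independent of $V$ and the earlier $Y_j$. The \emph{drift} $\mu_k$ is determined by $V$ and the $Y_j$ that precede $B$.

Call a family $(w_k)_{k\in W}$ \emph{adapted} if, for $k$ in a block $B$, the vector $w_k$ lies in $N_B$ and is a function of $(V_j)_{j\ge\min B}$ and $(Y_j)_{j<k}$.

\begin{lemma}\label{l:drift}
There is an event $\mathcal E\subset\{\|X\|\le n\}$ with $\P_\Sigma(\mathcal E^c)\le n^{-3m}$ such that, for every adapted family with $\sum|w_k|^2\le w^2$ and every $x\ge\sqrt m$,
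\begin{align}
\P_\Sigma\Big(\mathcal E,\ \sum\mu_k\cdot w_k\ge C\sqrt\varepsilon\,wx\Big)&\le2e^{-x^2},\label{eq:drift}\\
\P_\Sigma\Big(\mathcal E,\ \sum\bar Y_k\cdot w_k\ge(1+C\sqrt\varepsilon)wx\Big)&\le3e^{-x^2/2}.\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
Concatenate the matrices $H_J$ over all dyadic $J$ of length $\ell$. Passing to length $\ell/2$ subtracts from each column its regression on columns of the sibling interval. By typicality, this multiplies the concatenation on the right by $I+O(\sqrt{\ell/k_0})$. These errors sum to $O(\sqrt\varepsilon)$. So the matrix $(c_k-\ba_k)_{k\in W}$ has norm $O(\sqrt\varepsilon)$. The same argument with $P'_J$, started from $\|(P'_W\ba_k-\ba_k)_k\|=O(\sqrt\varepsilon)$, bounds $(f_k-\ba_k)_{k\in W}$.

On $N_B$ the drift $\mu_k$ agrees with $X(h_k^0)$, where $h_B^0=(c_B-f_B)R_B^{-1}$. The whole matrix $h^0$ has norm $O(\sqrt\varepsilon)$. Let $\mathcal W_k=\operatorname{span}(\be_j:j\ge\min B;\ \ba_j:j<k)$. We have $\xi_k\perp\mathcal W_k$, and $R_B$ and $\Gr(H_B)$ are within $n^{-0.45}$ of diagonal. Hence the projection of $h_k^0$ onto $\mathcal W_k$ has the form $H_B\beta_k$ with $\|\beta_k\|\le n^{-0.4}$. Lemma~\ref{l:two} applies to $h_k=h_k^0-H_B\beta_k$, and $\|h\|=O(\sqrt\varepsilon)$.

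For the remainder, apply Lemma~\ref{l:two} to the columns of all the $H_B$, using a net in dimension $2m\ell_*$. It shows that $\sum_B\|\Pi_BX(H_B)\|_F^2\le Cm\ell_*$ except with probability $e^{-m\ell_*}$. Let $\mathcal E$ be this event intersected with $\{\|X\|\le n\}$. On $\mathcal E$ the remainder is at most $Cn^{-0.4}\ell_*\sqrt m\,w$. This proves \eqref{eq:drift}. Adding the martingale $\sum g_k\cdot w_k$ gives \eqref{eq:tail}.
\end{proof}

\section{Pivot sizes and decorrelation}\label{s:decor}

Fix a moderate $\delta$, and put $H=\lfloor\delta\log_2n\rfloor$ and $D=\lceil\Lg^3\rceil$. Dyadic intervals of lengths $2^{3H}$, $2^{2H}$ and $2^H$ are called \emph{trees}, \emph{branches} and \emph{leaves}. A \emph{node} is a dyadic interval whose length lies in this range. A node $J$ has parent $J^+$, left child $J_1$ and right child $J_2$. Let $G_J$ be the matrix with rows $\bar Y_k$, $k\in J$, and define $g_J$ and $\mu_J$ likewise. Note that $N_{J_2}=N_J\cap\ker G_{J_1}$.

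\subsection{Large and small singular values}

Let $b_J(K)$ be the number of singular values of $G_J\Pi_J$ above $\sqrt{K|J|}$.

\begin{lemma}\label{l:norm}
There is a constant $K_0$ such that, with probability $1-O(n^{-3m})$, for all $K\ge K_0$,
\[
\sum_{J\ \mathrm{not\ a\ leaf}}|J|b_J(K)\le\frac{Cm\Lg}K,\qquad\sum_{\mathrm{branches}}\|G_J\Pi_J\|^2\le Cm\Lg,\qquad\sum_{\mathrm{leaves}}\|G_J\Pi_J\|_F^2\le Cm2^H .
\]
\end{lemma}

\begin{proof}
Let $\Psi_r(M)=\sum_i(s_i(M)-r)_+^2$. This is the squared Frobenius distance from $M$ to the operator norm ball of radius $r$. The \emph{pieces} are the matrices $G_J(\Pi_{J^+}-\Pi_J)$ for nodes other than trees, and $G_J\Pi_J$ for leaves. The \emph{excess} of a piece is its value of $\Psi_{C_1\sqrt{|J|}}$.

We first show that the total excess is $O(m\Lg)$. In bases that are determined in an adapted way, each piece is a $|J|\times|J|$ matrix. Let $Z$ be its part with singular values above $C_1\sqrt{|J|}$, and let $w^2=\sum\|Z\|_F^2$ over all pieces. Approximate each $Z$ within $\|Z\|_F/10$ by a matrix $Z'$ of the same rank from a fixed net. Since $\sum|J|\operatorname{rank}Z\le w^2/C_1^2$, there are at most $\exp(Cw^2/C_1^2+m)$ choices for each dyadic range of $w$.

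For each row, the different pieces live on orthogonal subspaces. So the $Z'$ add up to an adapted family with $\sum|w_k|^2\le1.21w^2$ and $\sum\bar Y_k\cdot w_k\ge0.8w^2$. For $C_1$ large, \eqref{eq:tail} gives $w^2\le Cm\Lg$ with the required probability.

Next let $e_J$ be the total excess of the two pieces $G_{J_i}(\Pi_J-\Pi_{J_i})$. Then
\[
\Psi_{r+2C_1\sqrt{|J|}}(G_J\Pi_J)\le\Psi_r(G_{J_1}\Pi_{J_1})+\Psi_r(G_{J_2}\Pi_{J_2})+e_J .
\]
To see this, first add the left piece to $G_{J_1}\Pi_{J_1}$. Then stack $G_{J_1}\Pi_J$ with $G_{J_2}\Pi_{J_2}$, which is a direct sum because $G_{J_1}\Pi_{J_2}=0$. Finally add the right piece. At each addition, the parts outside the two operator norm balls are orthogonal in the Frobenius inner product.

Take $r=\sqrt{K|J|/2}$. For $K\ge K_0$ the left side is at least $\Psi_{\sqrt{K|J|}}(G_J\Pi_J)+K|J|b_J(K)/16$. Summing over nodes gives the first bound. It also shows that $\sum\Psi_{\sqrt{K_0|J|}}(G_J\Pi_J)=O(m\Lg)$ on each level, which gives the other two.
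\end{proof}

For positive semidefinite $D\times D$ matrices put
\[
\mathcal I(\hat M,M)=\sum_{\lambda<1}(\lambda-1-\log\lambda),
\]
where $\lambda$ runs over the eigenvalues of $(M+I/n)^{-1}(\hat M+I/n)$. We set $\mathcal I=0$ if either matrix has norm above $n^3$; this will not occur on $\mathcal E$.

\begin{lemma}\label{l:wishart}
Let $\ell-\Lg^5\le\ell'\le\ell\le n$. Let $U$ be a fixed $\ell'\times D$ matrix, and let $Z$ have iid $N(0,\Delta)$ rows. For $\hat M=\Gr(U+Z)/\ell$ and $M=\Gr(U)/\ell+\Delta$,
\[
\E\exp\big(\tfrac\ell2\mathcal I(\hat M,M)\big)\le\exp(\Lg^C).
\]
\end{lemma}

\begin{proof}
Simultaneous diagonalization shows that $\mathcal I$ is at most the supremum of $\log\det(I+QM)-\tr Q\hat M$ over $0\preceq Q\preceq nI$. A net of $\exp(\Lg^C)$ matrices $Q$ suffices. By \eqref{eq:lap} and the concavity of $\log\det$, we have $\E\exp(-\frac\ell2\tr Q\hat M)\le\det(I+QM)^{-\ell'/2}$. Replacing $\ell'$ by $\ell$ costs $\exp(\Lg^C)$.
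\end{proof}

\subsection{The cost of a persistent direction}

A \emph{dictionary} assigns to each tree a list of at most $n^3$ unit vectors in $\R^m$, determined by $V$ and the $Y_j$ that precede the tree. Let $1/K$ be moderate and put $\kappa=e^{-H/(50K)}$.

For each branch, project the dictionary onto its space $N_J$. Choose $D$ of the projections greedily, each as far as possible from the span of the previous ones. Let $u:\R^D\to N_J$ be an isometry whose range contains them. The branch is \emph{clean} if all the projections lie within $\kappa/2$ of this range.

For a node $J$ inside the branch put $u_J=\Pi_Ju$. For a leaf $J$, let $\mathcal U_J$ be the span of the left singular vectors of $u_J$ with singular value above $\kappa/2$, and let $d_J=\dim\mathcal U_J$. In a clean branch, every dictionary vector $u'$ then satisfies
\begin{equation}\label{eq:dict}
|z\cdot u'|\le\kappa|z|\qquad\text{for all }z\in N_J\ominus\mathcal U_J .
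\end{equation}
These definitions depend on $X$ but not on $\Sigma$.

\begin{lemma}\label{l:clean}
With probability $1-O(n^{-3m})$, all but $Cm/\Lg$ times lie in clean branches.
\end{lemma}

\begin{proof}
Call a node $J$ above the branches \emph{bad} in either of two cases. The first is that $b_J(K_0)\ge D/4$. The second is that some $D$ dictionary vectors have independent projections onto $N_J$, and $\Gr(G_{J_1}\hat u)/|J_1|$ has at least $D/4$ eigenvalues below $1/2$, where $\hat u$ is an orthonormal basis of their span.

By Lemma~\ref{l:wishart} with $\Delta=I$, the second case has probability at most $e^{-cD|J|}$ given $V$ and the earlier rows. Multiplying these bounds along each level, and using Lemma~\ref{l:norm}, we find that the bad nodes have total length at most $Cm\Lg^2/D$ with the required probability.

Follow the Gram determinant of the projections of any $D$ dictionary vectors down from the tree. It never increases. At a node that is not bad, the projection onto $N_J\ominus N_{J_2}$, compressed to the range of $\hat u$, has at least $D/2$ eigenvalues above $1/(4K_0)$. So passing to the right child multiplies the determinant by at most $e^{-cD}$.

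All but a fraction $e^{-cH}$ of the branches are reached by at least $H/3$ right turns. If such a branch has no bad ancestor, the determinant is at most $e^{-cDH}$. The last greedy distance is then at most $e^{-cH/2}\le\kappa/2$.
\end{proof}

Let $\mathcal E'\subset\mathcal E$ be the event on which Lemmas~\ref{l:norm} and \ref{l:clean} hold. Call a family $(w_k)$ \emph{local} if, for $k$ in a leaf $J$, we have $w_k\in N_J$ and $|w_k|\le1$, and $w_k$ is determined by $V$, $N_J$ and the restrictions to $N_J$ of the earlier rows of the leaf. The next lemma says that a persistent direction has a cost, and that this cost adds to the cost of large pivots.

\begin{lemma}\label{l:cost}
For every local family, $y\ge0$ and $\eta>0$,
\[
\P_\Sigma\Big(\mathcal E',\ \sum g_k\cdot w_k\ge y,\ \sum_{\mathrm{leaves}}|J|d_J\ge\frac{Cm}\delta\Big(K^2\eta+\frac1K\Big)\Big)\le\exp\Big(m-\frac{y^2}{2m}-\eta m\Lg\Big).
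\]
\end{lemma}

\begin{proof}
We work with the nodes inside branches. Let $\Theta_J$ be the projection of $\R^J$ that removes the columns of $\mu_Ju_{J'}$ for all nodes $J'\supset J$ in the branch. Its corank is at most $\Lg^5$. Put
\[
E_J=\frac{\Gr(\Theta_JG_Ju_J)}{|J|},\qquad\hat E_J=\frac{\Gr(\Theta_JG_Ju_{J^+})}{|J|},\qquad\Delta_J=\Gr(u_{J^+}-u_J),
\]
and define the cost
\[
\mathcal C=\sum_{J\ \mathrm{not\ a\ branch}}\frac{|J|}2\,\mathcal I(\hat E_J,E_J+\Delta_J)+\sum_{\mathrm{leaves}}\frac{|J|}2\,\mathcal I(E_J,\Gr(u_J)).
\]

\emph{The cost is rarely large.} Reveal $g_J|_{N_J}$ recursively in this order: the left child; then $g_{J_1}$ on $N_J\ominus N_{J_1}$; then the right child; then $g_{J_2}$ on $N_J\ominus N_{J_2}$. The matrix $\Theta_JG_J(u_{J^+}-u_J)$ contains no drift and is fresh when it is revealed. So Lemma~\ref{l:wishart} applies conditionally to each term of the first sum.

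At a leaf, $\Theta_JG_Ju_J=g_Ju_J-b$, where the columns of $b$ lie in $\ker\Theta_J$. Take nets of size $\exp(\Lg^C)$ over $b$ and over the matrix $Q$ in the proof of Lemma~\ref{l:wishart}. Reveal the rows of the leaf in order. By \eqref{eq:lap}, each row satisfies, conditionally,
\[
\E\exp\Big(\lambda g_k\cdot w_k-\tfrac12\|Q^{1/2}(u_J^\top g_k-b_k)\|^2\Big)\le e^{\lambda^2/2}\det(I+Q\Gr(u_J))^{-1/2}.
\]
There are $O(m2^{-H})$ nodes, so $\E\,\mathbf 1_{\mathcal E}\exp(\mathcal C+\lambda\sum g_k\cdot w_k)\le\exp(m+\lambda^2m/2)$. Take $\lambda=y/m$. It remains to bound $\sum|J|d_J$ on $\mathcal E'$ when $\mathcal C\le\eta m\Lg$.

\emph{A recursion.} Since $\ker\Theta_J\subset\ker\Theta_{J_1}\oplus\ker\Theta_{J_2}$, we have $E_J\succeq\frac12(\hat E_{J_1}+\hat E_{J_2})$. Put $\rho=1-1/(100K)$ and $\rho'=1+1/(2K)$. For $B\succeq n^{-1/4}I$ we use two inequalities:
\begin{align}
\log\det(B+\hat M)&\ge\log\det(B+\rho M)-100K\,\mathcal I(\hat M,M)-n^{-1/2},\label{eq:a}\\
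\log\det(B+\hat E_{J_1}+\Delta_{J_2})&\ge\log\det(B+\rho'\hat E_{J_1})-b_J(K)/(2K).\label{eq:b}
\end{align}
For \eqref{eq:a}, raising a generalized eigenvalue $\lambda<\rho$ to $\rho$ increases the log-determinant by at most $\log(\rho/\lambda)\le100K(\lambda-1-\log\lambda)$.

For \eqref{eq:b}, the row space of $G_{J_1}\Pi_J$ is $N_J\ominus N_{J_2}$. Hence $\hat E_{J_1}$ is at most $2K\Delta_{J_2}$ plus a matrix of rank $b_J(K)$. So at most $b_J(K)$ generalized eigenvalues of the two matrices in \eqref{eq:b} are below $1$, and none is below $1/\rho'$.

Set $\phi_J=\Lg^4$ at a branch, and put $\phi_{J_1}=\phi_J/(\rho^2\rho')$ and $\phi_{J_2}=\phi_J/\rho^2$. Let $\Phi_J=\log\det(I+E_J/\phi_J)$. Apply \eqref{eq:a} to $\hat E_{J_2}$, then \eqref{eq:b}, then \eqref{eq:a} to $\hat E_{J_1}$, and finally the concavity of $\log\det$. This gives
\[
\Phi_J\ge\tfrac12(\Phi_{J_1}+\Phi_{J_2})-100K\sum_{i=1,2}\mathcal I(\hat E_{J_i},E_{J_i}+\Delta_{J_i})-\frac{b_J(K)}{2K}-2n^{-1/2}.
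\]
Multiply by $|J|$, sum over nodes, and apply \eqref{eq:a} at the leaves. By Lemma~\ref{l:norm}, $\sum_{\mathrm{branches}}|J|\Phi_J\le Cm$, and therefore
\[
\sum_{\mathrm{leaves}}|J|\log\det\big(I+\rho\Gr(u_J)/\phi_J\big)\le Cm+CK\mathcal C+Cm\Lg/K^2 .
\]
A leaf reached by at least $H/3$ left turns has $\phi_J\le\Lg^4e^{-H/(10K)}$. Its log-determinant is then at least $d_JH/(20K)$. The other leaves form a fraction $e^{-cH}$ and have $d_J\le D$. The bound on $\sum|J|d_J$ follows.
\end{proof}

\subsection{The true elimination}

Let $z_k$ be a unit vector spanning $N_{\{k\}}$, in the auxiliary norm.

\begin{proposition}\label{p:decor}
Let $\delta$ be moderate, and fix a dictionary with at most $n^2$ vectors per tree. Whp, all but $\delta m$ times $k\in W$ satisfy $p_k\ge(1-C\delta)t$, and also $|z_k\cdot u'|\le n^{-\delta^5}$ for every $u'$ in the dictionary of the tree containing $k$.
\end{proposition}

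\begin{proof}
For given parameters $(\delta,K)$ and $k$ in a leaf $J$, write the component of $z_k$ orthogonal to $\mathcal U_J$ as $\sigma_k\hat z_k$, with $\sigma_k\ge0$ and $|\hat z_k|=1$. Enlarge the dictionary recursively by the vectors $z_j,\hat z_j$ from earlier trees. Put $q_k=|Y_k\cdot z_k|=(1+O(\sqrt\varepsilon))p_k$.

\emph{Step 1. On the event of Lemma~\ref{l:basic}, all but $m/\Lg$ of the times in clean branches satisfy}
\begin{equation}\label{eq:void}
q_k\ge(1-8\delta)\sigma_kt .
\end{equation}
Suppose not. Since $q_k\ge c$, there are $\sigma\ge c/t$ and $n^{1-\delta}$ such times with $\sigma_k\ge\sigma$ and $q_k\le q:=(1-7\delta)\sigma t$. Let $g$ be a Euclidean standard Gaussian. By Lemma~\ref{l:basic}(iii), the maximum of $|\ip g{z_k}|$ over these times is at most $q$ with probability at least $c$. Hence its mean is $O(q)$. By Sudakov's inequality, $n^{1-2\delta}$ of the $z_k$ lie in one ball of radius $r=C\sigma/\sqrt\delta$.

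By \eqref{eq:dict}, vectors $\hat z_j$ from different trees have inner products at most $\kappa$ in modulus. So for fixed $k$, the times $j$ with $|\hat z_j\cdot z_k|\ge\sqrt{2\kappa}$ lie in at most $1/\kappa\le n^\delta$ trees. By Tur\'an's theorem we can keep $n^{1-7\delta}$ times, in distinct trees, among which no such pair occurs. Testing $z_j-z_k$ against $\hat z_j$ and $\hat z_k$ shows that all Euclidean distances are now at least $(1-\delta)\sqrt2\sigma$.

By Sudakov--Fernique, $\max_k\ip g{z_k}-\min_k\ip g{z_k}$ has mean at least $2(1-6\delta)\sigma t$. It is $2r$-Lipschitz, and it is at most $2q$ with probability at least $c$. This contradicts concentration, because $r=o(\delta\sigma t)$.

\emph{Step 2. There is a list of at most $n^{\varepsilon m}$ adapted local families, one of which whp satisfies}
\begin{equation}\label{eq:cert}
\sum Y_k\cdot w_k\ge(1-C\delta)mt .
\end{equation}
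Take $K=\omega$. Apply Lemmas~\ref{l:norm} and \ref{l:clean}, and Lemma~\ref{l:cost} with $y=0$ and $\eta=3$. Lemma~\ref{l:transfer} carries the following consequences over to the true scenario. For $k$ in a leaf $J$ of length $\ell$, put $\alpha_k=\Pi_{[k,\max J]}Y_k$. After deleting $C\delta m$ times, the others satisfy \eqref{eq:void}, $d_J\le\delta^{-4}$ and $|\alpha_k|^2\le\ell/\delta$. The sums below run over the remaining times of one leaf.

Replace $\mathcal U_J$ by a subspace $\mathcal U$ from a net, whose projection is within $1/\Lg$ of that of $\mathcal U_J$. Write $z_k/q_k=x_k+y_k$ with $x_k\in\mathcal U$ and $y_k\perp\mathcal U$. Then $|x_k|\le C$ and $|y_k|\le(1+C\delta)/t$.

The $\alpha_k$ are pairwise orthogonal, and $\alpha_k\cdot x_j=-\alpha_k\cdot y_j$ for $j>k$. Put $M_k=(\ell/\Lg)\Pi_{\mathcal U}+\sum_{j>k}x_jx_j^\top$. Bessel's inequality and the usual telescoping of $\log\det M_k$ on $\mathcal U$ give, respectively,
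\[
\sum\alpha_k^\top M_k\alpha_k\le C\delta^{-5}\ell^2/\Lg,\qquad\sum x_k^\top M_k^{-1}x_k\le C\delta^{-4}\omega .
\]
By Cauchy--Schwarz, $\sum|\alpha_k\cdot x_k|\le\delta\ell$. Since $|\alpha_k\cdot(x_k+y_k)|=1$, inequality \eqref{eq:cert} holds for $w_k=\pm\Pi_{[k,\max J]}y_k/|y_k|$, with $w_k=0$ at deleted times or if $y_k=0$.

This family is specified by one net point per leaf and one symbol in $\{0,\pm1\}$ per time. There are at most $\exp(Cm\omega\delta^{-4})\le n^{\varepsilon m}$ choices, and each choice defines an adapted local family.

\emph{Step 3.} Use Step 2 with $\delta^{10}$ in place of $\delta$. The resulting families are also local for the larger leaves that belong to $\delta$. By \eqref{eq:drift}, outside an event of $\P_\Sigma$-probability $n^{-2m}$, any of them that satisfies \eqref{eq:cert} has $\sum g_k\cdot w_k\ge(1-C\delta^{10})mt$.

Apply Lemma~\ref{l:cost} with this $y$, with $K=\delta^{-3}$ and with $\eta=\delta^9$. The event that some family satisfies \eqref{eq:cert} while $\sum|J|d_J\ge C\delta^2m$ has probability at most $n^{-(1+\delta^9/2)m}$. By Lemma~\ref{l:transfer}, whp all but $C\delta^2m$ times lie in clean branches and in leaves with $d_J=0$. There $\sigma_k=1$. Since $\kappa\le n^{-\delta^5}$, the claims follow from \eqref{eq:dict} and Step 1.
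\end{proof}

For $j\ge k$, let $\tilde v_k^j$ be the vector supported on $[k-1]\cup\{j\}$, with $j$th coordinate $1$, that is orthogonal to the first $k-1$ pivot rows. Put $v_k^j=\tilde v_k^j/\|\tilde v_k^j\|$. This is the direction that GEPP would use at step $k$ if column $j$ came next. Let $s=2\lceil\Lg\rceil$, and let $R_k\ge p_k$ be the maximum of $\ip{a_{r_k}}v$ over Euclidean unit vectors $v\in N_{[k,k+s]}$.

\begin{corollary}\label{c:count}
Let $\beta,\gamma$ be moderate and let $\theta>0$ be fixed. Whp $\sum_{k_0<k\le k_1-s}\log(R_k/p_k)\le Cm$, and each of the following occurs for at most $\theta m$ times $k\in W$:
\begin{itemize}
\item[(i)] $|r_k-k|\le2n^{1-\gamma}$;
\item[(ii)] $|p_k/t-1|>\theta$;
\item[(iii)] some $j\in(k,k+n^{\beta^2}]$ has $|\ip{v_k}{v_k^j}|\le1-\beta$ and $|\ip{a_{r_k}}{v_k^j}|\ge(1-\beta^2)t$.
\end{itemize}
\end{corollary}

\begin{proof}
Each part combines Proposition~\ref{p:decor}, inequality \eqref{eq:tail} and Lemma~\ref{l:transfer}. We may ignore times within $n^{\beta^2}$ of the end of a block. They form a fraction at most $n^{-1/200}$, and $\log(R_k/p_k)=O(\Lg)$ always.

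A net in dimension $m(s+1)$ gives $\sum R_k^2\le Cm\Lg$. Proposition~\ref{p:decor} with $\delta=1/\omega$, together with $p_k\ge c$, gives $\sum\log(t/p_k)\le Cm$. Jensen's inequality yields the first claim.

For (i), at most $n^{(1-\theta\gamma/2)m}$ scenarios have $\theta m$ such times. Take $\delta=\gamma^2$ and $w_k=\pm z_k$. The pivots given by Proposition~\ref{p:decor} have probability at most $n^{-(1-C\delta)m}$, which excludes these scenarios.

For (ii), having $\theta m/2$ pivots above $(1+\theta)t$ would give $\sum|Y_k\cdot z_k|\ge(1+\theta^2/4)mt$, which is excluded in the same way.

For (iii), take $\delta=\beta^2$. At each such time with $p_k\ge(1-C\delta)t$, let $w_k$ be the normalized bisector of the two directions, with suitable signs. Then $Y_k\cdot w_k\ge(1+\beta/5)t$. With $w_k=\pm z_k$ elsewhere, the sum is at least $(1+\theta\beta/8)mt$. There are only $(Cn^{\beta^2})^m$ such adapted families, so this is excluded as well.
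\end{proof}

\section{Trial columns and selection rates}\label{s:trial}

We now return to the Euclidean inner product. The GOE is invariant under relabeling of its indices. So for any interval of positions, we may sample the matrix first and then present the columns of that interval in a uniformly random order. We call this the \emph{random order} description.

A \emph{trial} is a pair $(k,j)$ with $k\le j$ in $W$. Its time is $k$, its vector is $v_k^j$, and its \emph{winner} is the row maximizing $|\ip{a_i}{v_k^j}|$. The actual step $k$ is the trial $(k,k)$.

\subsection{Separation of trials}

Call $(k,j)$ \emph{$\beta$-separated} if $|\ip{v_k^j}{v_{k'}^{j'}}|\le1-\beta$ for all trials with $k'\le k$ and $j'\ne j$.

\begin{lemma}\label{l:sep}
For each fixed $\theta>0$ there is a moderate $\beta$ such that whp all but $\theta m$ of the actual steps in $W$ are $\beta$-separated.
\end{lemma}

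\begin{proof}
Let $\Gamma=(A_{S_{k-1},[k-1]})^{-1}$, so that $\tilde v_k^j=e_j-\Gamma A_{S_{k-1},j}$. Put
\[
h_k^2=1+\|\Gamma\|_F^2,\qquad\tau_k^2=1+\sum_{i>s/2}s_i(\Gamma)^2,\qquad x_k=\log\|\tilde v_k\|\ge0 .
\]
Let $\Gamma'$ consist of the columns of $\Gamma$ indexed by $S_{k-1}\setminus[k_1]$, and define $h_k',\tau_k'$ from $\Gamma'$. Lemma~\ref{l:basic}(i),(ii) give $\Gamma\Gamma^\top\preceq C\omega\Gamma'\Gamma'^\top+CI/k_0$. Hence $h_k\le C\sqrt\omega h_k'$ and $\tau_k\le C\sqrt\omega\tau_k'$.

\emph{Fresh entries.} Condition on the first $k-1$ columns and on $A_{[k_1],[k_1]}$. Then $\tilde v_k$ is a fixed vector plus $\Gamma'g$, where $g$ is standard Gaussian. This remains true if we also condition on a column $j'\le k_1$ with $j'\ne k$.

Apply \eqref{eq:lap} after projecting off $v_{k'}^{j'}$. The squared singular values of the projected $\Gamma'$ can be divided into $s/2-1$ groups, each with sum at least $(\tau_k'^2-1)/s$. Also $v_{k'}^{j'}$ has $k$th coordinate zero. It follows that, except with probability $(Cc)^{s/2-1}\le n^{-5}$,
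\begin{equation}\label{eq:ball}
\operatorname{dist}(\tilde v_k,\R v_{k'}^{j'})\ge c\tau_k' .
\end{equation}
Anderson's inequality also gives $\E(h_k'/\|\tilde v_k\|)^{1/2}\le C$ conditionally. So whp $\sum_{k\in W}(\log h_k-x_k)_+\le Cm\log\omega$.

\emph{Volumes.} Use the random order description for all the remaining columns. The Gram matrix of $(\tilde v_k^j)_{k\le j\le n}$ has trace at most $9nh_k^2$. Its eigenvalues after the first $s/2$ sum to at most $9n\tau_k^2$. By the first bound and Azuma's inequality, whp $\|\tilde v_k\|\le\omega h_k$ for all but $o(m)$ times.

Let $\vol_k$ be the volume spanned by $\tilde v_k^k,\dots,\tilde v_k^{k+s-1}$. As in volume sampling \cite{DRVW}, the conditional mean of $\vol_k^2$ is the $s$th elementary symmetric function of those eigenvalues divided by $\binom{n-k+1}s$. This is at most $(Ch_k\tau_k)^s$. By Markov's inequality, whp $\vol_k^{2/s}\le Ch_k\tau_k$ for all $k\in W$.

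The same volume is spanned by $\tilde v_k,\dots,\tilde v_{k+s-1}$. The distance from $v_j$ to the span of the later vectors in this list is at least $p_j/R_j$. Therefore
\[
\frac1s\log\vol_k\ge\frac1s\sum_{j=k}^{k+s-1}\big(x_j-\log(R_j/p_j)\big).
\]

Since $\prod_{j\le k_1}p_j\|\tilde v_j\|=|\det A_{S_{k_1},[k_1]}|$, we have $\sum_{j\le k_1}x_j\le Cn\Lg$. So among the first $m/\Lg$ times of $W$ there are $s$ consecutive ones whose $x_j$ sum to at most $\Lg^C$. Sum the last display from there to $k_1-2s$. By Corollary~\ref{c:count},
\[
\sum\tfrac12\log(h_k\tau_k)\ge\sum x_k-Cm\ge\sum\log h_k-Cm\log\omega .
\]
As $h_k\ge\tau_k$, all but $\theta m/2$ of these times have $h_k\le\omega^{C/\theta}\tau_k$. Thus $\|\tilde v_k\|\le\omega^{2+C/\theta}\tau_k'$ for all but $\theta m$ times, and \eqref{eq:ball} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{p:window}}

The statement about $p_k$ is Corollary~\ref{c:count}(ii). For the other statement, take $\beta$ from Lemma~\ref{l:sep} and put
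\[
\delta=\beta^3,\quad\ell=n^{3\delta},\quad\zeta=\delta^5/3,\quad\gamma=\delta^6,\quad\eta=\delta^7,\quad t_0=(1-\eta)t,\quad m'=\lfloor n^{1-\gamma}\rfloor .
\]
Split $W$ into \emph{short windows} $W'=(k',k'+m']$, each with a \emph{pool} $\mathcal P=(k',k'+2m']\subset W$. This omits $o(m)$ times.

In a short window we consider the trials $(k,j)$ with $k\in W'$ and $j\in\mathcal P$. Let $\nu$ be the measure that spreads mass $1$ uniformly over the trials of each time. We write $v_\alpha$ for the vector of a trial $\alpha$.

Call a set of trials \emph{good} if it has two properties.
\begin{itemize}
\item Any two of its trials with different $j$ satisfy $|\ip{v_\alpha}{v_{\alpha'}}|\le1-\beta$.
\item For some inner product on $N_{\mathcal P}$, within a factor $1+C\sqrt\varepsilon$ of the Euclidean one, any two of its trials more than $\ell$ apart in time have cosine at most $n^{-\delta^5}$ in modulus.
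\end{itemize}
Call a measure $\lambda\le\nu$ \emph{diffuse} if $\int|\ip x{v_\alpha}|\,d\lambda\le n^{-\zeta}\|x\|$ for all $x$. The Schur test gives
\begin{equation}\label{eq:schur}
\Big\|\int_{\mathcal O}v_\alpha v_\alpha^\top\,d\nu\Big\|\le Cm'n^{-\delta^5}\qquad\text{for every good set }\mathcal O .
\end{equation}
Together with Cauchy--Schwarz, it also gives the following criterion.
\begin{itemize}
\item[$(*)$] A measure $\lambda\le\nu$ on a good set is diffuse if its total mass is at most $\Lg^2$ and the mass within time $\ell$ of each trial in its support is at most $n^{-\delta}$.
\end{itemize}

\paragraph{Step 1. From actual steps to trials.}
Use the random order description for $\mathcal P$. The auxiliary inner product on $N_W$ can be sampled before this order. Consider any property of a trial that is determined by the matrix, that inner product, the columns already presented and the trial's own column. By Azuma's inequality, the number of actual steps with this property is whp its $\nu$-mass plus $o(m')$.

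We apply this to winning by a row in $I\setminus\mathcal P$, and to the following properties:
\begin{itemize}
\item[(1)] the trial is $\beta$-separated;
\item[(2)] its auxiliary cosine with every trial more than $\ell$ steps earlier is at most $n^{-\delta^5}$ in modulus;
\item[(3)] its winning value is at least $t_0$;
\item[(4)] its winner is not in $\mathcal P$;
\item[(5)] among the trials of the same time that satisfy (1) and (3), its winner wins mass at most $n^{-\beta^2/2}$.
\end{itemize}

At most $3\theta m$ actual steps fail one of these. For (1) this is Lemma~\ref{l:sep}. For (2) and (3) it is Proposition~\ref{p:decor}, with the earlier trials as dictionary. For (4) it is Corollary~\ref{c:count}(i).

For (5), suppose that at time $k$ a row wins mass above $n^{-\beta^2/2}$ of the trials satisfying (1) and (3). Then whp, for all rows and times, one of these trials uses a column in $(k,k+n^{\beta^2}]$. If this row is $r_k$, then Corollary~\ref{c:count}(iii) applies.

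Also, whp no row wins total mass above $\Lg^2$. Indeed, the mass that a row wins at time $k$ is its conditional probability of being selected then, and it wins nothing after being selected.

We therefore delete trials of total mass at most $4\theta m$, summed over the short windows. In each short window the remaining trials form a good set and satisfy (3) and (4). By $(*)$, the restriction of $\nu$ to the remaining trials won by any one row is diffuse.

\paragraph{Step 2. Rotations.}
Fix a candidate $S$ for $S_{k'}$ and a candidate list $(r_k)_{k\in W'}$. There are at most $e^{Cn}$ choices. Each estimate below fails, on the event of Lemma~\ref{l:basic}, with probability at most $e^{-n\Lg}$. So whp it holds for the true choice.

Let $P=[k']\setminus S$ and $F=(\max\mathcal P,n]\setminus S$. Both have size at least $ck_0$. A \emph{class} is a subset $R$ of $P$ or of $F$ with $|R|\ge n_0/\Lg$. We use a bounded number of classes for each candidate.

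Parametrize $N_{\mathcal P}$ by its coordinates in $\mathcal P$. Conjugating $A$ by $O\in SO(R)$ preserves the law of $A$ and the inner product on $N_{\mathcal P}$. It multiplies the rows in $R$ of the matrix $A|_{N_{\mathcal P}}$ by $O$ and fixes the other rows. We may therefore insert independent Haar rotations on disjoint classes.

We claim that the form $\|A_Rv\|^2/|R|$ on $N_{\mathcal P}$ has at most $\Lg^C$ eigenvalues outside $[1-\Lg^{-3},1+\Lg^{-3}]$. As in Section~\ref{s:model}, $N_{\mathcal P}$ is a uniform subspace of $\ker A_{S\cap[k''],[k'']}$, where $k''=\max\mathcal P$. On this larger kernel the form has norm at most $\Lg^C$. Its normalized trace is $\Lg^C/n$-Lipschitz in $A$, and by Lemma~\ref{l:gram} it is typically $1+O(n^{-1/3})$. So it is within $\Lg^{-4}$ of $1$ with the required probability.

Subtract this scalar from the restriction to $N_{\mathcal P}$, and consider the Frobenius distance to the operator norm ball of radius $\Lg^{-4}$. This distance is an $\Lg^C$-Lipschitz function of the random frame. By a net it vanishes with probability at least $1/2$, since $m'\le n^{1-\gamma}$. Concentration bounds it by $\Lg^C$, which proves the claim.

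Choose a good set of maximal mass, as a function of the Gram matrix of the trials. Remove the trials whose projection onto one of the exceptional eigenspaces has norm above $n^{-\gamma}$. By \eqref{eq:schur} this removes mass $o(m')$. Let $\nu^0$ be the restriction of $\nu$ to what is left. Its trials satisfy
\begin{equation}\label{eq:iso}
\ip{A_Rv_\alpha}{A_Rv_{\alpha'}}/|R|=\ip{v_\alpha}{v_{\alpha'}}+O(\Lg^{-3}).
\end{equation}
Summed over the short windows, $\nu-\nu^0$ has mass at most $5\theta m$. Moreover, $\nu^0$ is unchanged by the rotations used in Step 4, which avoid the listed pivots.

Let $\chi$ equal $0$ on $(-\infty,-1/\Lg]$ and $1$ on $[0,\infty)$, and be linear in between.

\paragraph{Step 3. The pivot rows of $W'$ win little mass.}
Insert rotations on $P$ and $F$, and reveal their rows in the order of the list. For $r_k\in R\in\{P,F\}$ put
\[
\Phi_k=\sup_\lambda\int\chi\big(|\ip{a_{r_k}}{v_\alpha}|-t_0\big)\,d\lambda .
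\]
The supremum is over diffuse measures on the trials of time at most $k$ with $\|A_Rv_\alpha\|^2\le(1+\Lg^{-2})|R|$. These trials are known before row $r_k$ of the rotation is revealed.

That row is uniform on a sphere of dimension at least $|R|-m'$. So the conditional mean of $\Phi_k$ is at most $m'n^{-1+3\eta}$. By diffuseness, $\Phi_k$ is $3\Lg n^{1/2-\zeta}$-Lipschitz on the sphere. Hence $\Phi_k>n^{-\gamma/2}$ has conditional probability at most $\exp(-n^\zeta)$.

Since $\gamma=o(\zeta)$, at most $m'/\Lg^3$ pivots exceed this bound, with the required probability. Each of them wins mass at most $\Lg^2$. So the pivot rows of $W'$ win $\nu^0$-mass $o(m')$ among the trials that remain after Step 1.

\paragraph{Step 4. The other rows win at equal rates.}
Let $R$ be a union of disjoint classes that avoid the listed pivots. Let $x_\alpha$ be thresholds that do not depend on the rotations of these classes. Put
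\[
\Phi(R,x)=\sup\sum_{i\in R}\int\chi\big(|\ip{a_i}{v_\alpha}|-x_\alpha\big)\,d\lambda_i,
\]
where the supremum is over diffuse $\lambda_i$ with $\sum\lambda_i\le\nu^0$. This is a $C\Lg n^{1-\zeta}$-Lipschitz function of the rotations. So it is within $m'/\Lg$ of its mean, except with probability $\exp(-n^{1+2\zeta-2\gamma}/\Lg^C)$.

Let $M_R(\alpha)=\max_{i\in R}|\ip{a_i}{v_\alpha}|$. Let $\mathsf F_R$ be the distribution function of the largest modulus among $|R|$ independent standard normals. Its density is $O(t)$, and $\mathsf F_R(t_0)=o(1)$. On each class the vector $Av_\alpha$ is uniform on a sphere, whose radius is given by \eqref{eq:iso}. Hence $\P(M_R(\alpha)\le x+O(1/\Lg))=\mathsf F_R(x)+o(1)$ uniformly in $x$, and
\begin{equation}\label{eq:up}
\E\Phi(R,x)\le\int(1-\mathsf F_R(x_\alpha))\,d\nu^0+o(m').
\end{equation}

For a constant threshold $x\ge t_0$ the reverse inequality also holds. To see this, assign each trial with $M_R\ge x$ to its maximizing row. Consider two trials with cosine $\rho$. By \eqref{eq:iso} and the spherical tail bound for $v_\alpha\pm v_{\alpha'}$, a given row exceeds $t_0$ on both with probability at most $4n^{-(2-5\eta)/(1+|\rho|)}$.

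Sum this over rows and integrate against $\nu^0\otimes\nu^0$. Pairs within time $\ell$ contribute at most $m'n^{-\beta/4}$, because $|\rho|\le1-\beta$ outside a set of pairs of mass $O(\ell)$. The other pairs have $|\rho|=O(\sqrt\varepsilon)$ and contribute at most $m'n^{-\gamma/2}$. By Markov's inequality, deleting expected mass $o(m')$ makes every assigned measure satisfy $(*)$. This proves the reverse inequality.

Now split the rows of $P\cup F$ that are not listed pivots into a class $R$ and a union of classes $R'$. Apply the reverse inequality to $R'$ at $\lfloor\Lg\rfloor$ equally spaced quantiles of $\mathsf F_{R'}$. This gives, uniformly in $x$,
\[
\nu^0(M_{R'}\le x)\le m'\,\mathsf F_{R'}(x)+o(m').
\]
Among the trials that remain after Step 1, the $\nu^0$-mass won by $R$ is at most $\Phi(R,M_{R'})$. By \eqref{eq:up} and the last display, this is at most
\[
m'\int(1-\mathsf F_R)\,d\mathsf F_{R'}+o(m')=m'\frac{|R|}{|R|+|R'|}+o(m').
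\]

Here $|R|+|R'|=n-k_0-o(n)$. Take $R$ to contain the unlisted rows of $I\cap P$, and then those of $I\cap F$. In each case add at most $2n_0/\Lg$ rows, so that all nonempty sets involved are classes. Summing over short windows, and including Step 3 and the deleted mass, we obtain
\[
\#\{k\in W:r_k\in I\}\le m\frac{|I\setminus S_{k_0}|}{n-k_0}+C\theta m .
\]
The same bound for $[n]\setminus I$ gives the matching lower bound. Since $\theta$ is arbitrary, Proposition~\ref{p:window} follows. \qed

\section{Discussion and future directions}\label{s:disc}

Theorem~\ref{t:main} settles the GOE case of \cite[Conjecture 1]{GPZ}, and only that case. We expect the argument to extend to the GUE, under either of the pivot norms considered in \cite{GPZ}, but we have not carried this out. Non-Gaussian Wigner matrices need a further idea, because orthogonal invariance is used both in Section~\ref{s:model} and in the comparison of classes.

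The proof gives no useful rate, and it allows $o(n)$ exceptional steps. It therefore says nothing about the number of cycles of $\pi(A)$, the statistic studied in \cite{P24}, or about the growth factor, which depends on every step. It would be interesting to know whether the $n^{1/2+o(1)}$ growth bound of \cite{U} also holds for the GOE.

\end{document}
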